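\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{^\mathrm{T}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound for
Sign-Perturbed Sums Confidence Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ellipsoidal outer approximation of the Sign-Perturbed Sums (SPS)
method surrounds the least squares estimate with a confidence ellipsoid
that is valid for finite samples and for any independent, symmetric
noise. Szentp\'eteri and Cs\'aji bounded the size of this ellipsoid by
analyzing a semidefinite program. We give a short, self-contained proof
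in which that analysis is replaced by splitting one unit vector into
two orthogonal parts. The original statement needs one correction: a
misplaced case distinction makes it false for extremely small failure
probabilities. We prove the corrected statement for all failure
probabilities, with a smaller constant. We also recover the original
statement outside an explicit exceptional range, and give a
counterexample inside that range.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} estimate computed from noisy data is of limited use
without a measure of its accuracy. In linear regression the customary
measure is an ellipsoid around the least squares (LS) estimate,
calibrated by the central limit theorem \cite{Ljung}. Its confidence
level is in general correct only in the limit. Concentration
inequalities give ellipsoids that are valid for finite samples, but
these depend on noise parameters that are seldom known.

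The {\em Sign-Perturbed Sums} (SPS) method of Cs\'aji, Campi and Weyer
\cite{SPS} avoids both difficulties. Its regions have exact coverage
whenever the noise terms are independent and symmetric. The same paper
introduced an {\em ellipsoidal outer approximation} (EOA), which can be
computed by semidefinite programming. Strong consistency of SPS was
shown in \cite{Weyer}, and a criterion for the boundedness of its
regions was given in \cite{Care}.

Finite sample bounds on the sizes of these sets are due to
Szentp\'eteri and Cs\'aji. They treated the scalar case in
\cite{Scalar}, general SPS regions in \cite{Indicator}, and the EOA in
\cite[Theorem 3]{EOA}. The last result is the subject of this paper.
Its proof passes to the dual of a nonconvex quadratic program, takes
generalized Schur complements, computes the spectrum of a matrix that
depends on the dual variable, and optimizes over that variable. It uses
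four technical lemmas, the criterion of \cite{Care}, and two
concentration lemmas from \cite{Indicator}. The later extension to
ridge regression \cite{Ridge} sharpens one of the concentration lemmas
and reuses the duality argument.

A direct argument is available for the estimation of a mean. Building
on \cite{Arlot}, Zinovev \cite[Section 4.1]{Zinovev} bounds the radius
of a sign-flip region by applying the triangle inequality and solving
for the radius. Our main step is of the same type. It applies to a
general regressor matrix, and it uses orthogonality to reach exactly
the factor that duality gives in \cite{EOA}.

The contributions of this paper are the following:
\begin{enumerate}
\item We derive the key deterministic inequality of \cite{EOA} in a few
lines from the Cauchy--Schwarz inequality.
\item We complete the proof with two classical tail bounds, both proved
here from scalar moment generating functions. The assumptions and the
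condition on the sample size are those of \cite{EOA}, and no earlier
result on SPS is used.
\item We show that \cite[Theorem 3]{EOA} is false as stated for very
small failure probabilities. Our bound implies the original one outside
an explicit range, and a corrected version of it everywhere.
\end{enumerate}

{\em Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$
is the Euclidean norm of a vector or the spectral norm of a matrix, and
$\|\cdot\|_F$ is the Frobenius norm. All projections are orthogonal.

\section{Problem setting}

We work in the setting of \cite{EOA}, which this section recalls.

\subsection{Data Generation}

The data are $n\ge d$ observations $Y_t=\varphi_t\tr\theta^*+W_t$, with
deterministic regressors $\varphi_t\in\BR^d$, an unknown parameter
$\theta^*\in\BR^d$, and random noise terms $W_t$. In matrix form,
\begin{equation}
y=\Phi\theta^*+w,
\end{equation}
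where the $t$th row of $\Phi\in\BR^{n\times d}$ is $\varphi_t\tr$. Put
$R_n=\Phi\tr\Phi$ and $\bar R_n=R_n/n$. The LS estimate and the
projection onto $V=\operatorname{range}(\Phi)$ are
\begin{equation}
\hat\theta_n=R_n^{-1}\Phi\tr y,\qquad P=\Phi R_n^{-1}\Phi\tr .
\end{equation}

\subsection{Assumptions}

\noindent{\bf A1.} {\em The $W_t$ are independent, nonatomic and
symmetric about zero, and for some $\sigma>0$ they satisfy
$\BE e^{\lambda W_t}\le e^{\lambda^2\sigma^2/2}$ for all
$\lambda\in\BR$.}

\smallskip
\noindent{\bf A2.} {\em Any $d$ of the regressors are linearly
independent.}

\smallskip
\noindent{\bf A3.} {\em For some $\lambda_0>0$ and all $n\ge d$, we
have $\lambda_{\min}(\bar R_n)\ge\lambda_0$.}

\smallskip
\noindent{\bf A4.} {\em For some $\kappa>0$, some $\rho\in(0,1]$ and
all $n\ge d$, we have
$\max_{t\in[n]}P_{tt}\le\kappa\,d\,n^{-\rho}$.}

\smallskip
A4 is the coherence condition of \cite{EOA}, because the coherence of
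$\Phi$ equals $(n/d)\max_tP_{tt}$. Our proof of the upper bound does
not use A2, nonatomicity or symmetry. Symmetry is still needed for the
coverage guarantee of SPS.

\section{The Sign-Perturbed Sums method}

We recall the two constructions of \cite{SPS}.

\subsection{The SPS confidence region}

Fix integers $m>q>0$ and let $p=1-q/m$. Draw i.i.d.\ uniform signs
$\alpha_{i,t}\in\{-1,1\}$, for $i\in[m-1]$ and $t\in[n]$, independently
of the noise. Let $D_0=I$ and
$D_i=\operatorname{diag}(\alpha_{i,1},\dots,\alpha_{i,n})$, and define
\begin{equation}\label{eq:S}
S_i(\theta)=\tfrac1n\bar R_n^{-1/2}\Phi\tr D_i(y-\Phi\theta),
\quad 0\le i<m.
\end{equation}
The SPS region consists of those $\theta$ for which $\|S_0(\theta)\|$
is not among the $q$ largest of the $m$ norms $\|S_i(\theta)\|$, with
ties broken at random. It contains $\theta^*$ with probability $p$.

\subsection{The SPS ellipsoidal outer approximation}

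For $i\in[m-1]$, define $\gamma_i\in[0,\infty]$ by
\begin{equation}\label{eq:gamma}
\gamma_i=\sup\bigl\{\|S_0(\theta)\|^2:
\|S_0(\theta)\|\le\|S_i(\theta)\|\bigr\},
\end{equation}
and let $r$ be the $q$th largest of these values. The EOA is
\begin{equation}\label{eq:O}
\mathcal O_{p,n}=\bigl\{\theta\in\BR^d:
(\theta-\hat\theta_n)\tr\bar R_n(\theta-\hat\theta_n)\le r\bigr\}.
\end{equation}
It contains the SPS region, so its coverage is at least $p$.

\section{Sample complexity of the\\ SPS Ellipsoidal Outer Approximation}

Given a failure probability $\delta\in(0,1)$, put
\begin{equation}
\eta=\frac{\delta}{m-q},\quad
\ell=\sqrt{\ln\frac4\eta},\quad
g=2\kappa d^2\ln\frac{4d}{\eta}.
\end{equation}
For $n^\rho\ge g$, let
\begin{equation}
T_n=\left(\frac{n^{\rho/2}+g^{1/2}}
{n\lambda_0\,(n^{\rho/2}-g^{1/2})}\right)^{1/2},
\end{equation}
which is read as $\infty$ when $n^\rho=g$.

\begin{theorem}\label{thm:main}
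Assume A1--A4. For every $\delta\in(0,1)$ and
$n\ge\lceil g^{1/\rho}\rceil$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{\theta\in\mathcal O_{p,n}}\|\theta-\hat\theta_n\|\le h\,T_n,
\end{equation}
where $h=\sigma\,(d+2\ell\sqrt d+2\ell^2)^{1/2}$.
\end{theorem}

In particular, the ellipsoids shrink at the rate $O(1/\sqrt n)$. Under
the same hypotheses, \cite[Theorem 3]{EOA} asserts that
\begin{equation}\label{eq:orig}
\BP\Bigl(\,\sup_{\theta\in\mathcal O_{p,n}}\|\theta-\hat\theta_n\|
\le 2f\,T_n\Bigr)\ge1-\delta,
\end{equation}
where
\begin{equation}\label{eq:f}
f=\begin{cases}
\sigma\,(d+8d\ell)^{1/2}&\text{if }\ell\le nd\lambda_0,\\
\sigma\,(d+8\ell^2)^{1/2}&\text{if }\ell>nd\lambda_0.
\end{cases}
\end{equation}
The next two statements relate this assertion to
Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:orig}
Under the hypotheses of Theorem~\ref{thm:main}:

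(a) Inequality \eqref{eq:orig} holds as stated, except possibly when
\begin{equation}\label{eq:range}
16d-\sqrt d<\ell\le nd\lambda_0 .
\end{equation}
In particular, it holds whenever $\delta/(m-q)\ge10^{-97}$.

(b) If the threshold $nd\lambda_0$ in \eqref{eq:f} is replaced by $d$,
then \eqref{eq:orig} holds for all $\delta\in(0,1)$, even without the
factor $2$.
\end{corollary}

\begin{proof}
For (a) we check that $h\le2f$. In the first case of \eqref{eq:f}, the
condition $\ell+\sqrt d\le16d$ gives
$h^2\le\sigma^2(d+32d\ell)\le4f^2$. In the second case,
$h^2\le\sigma^2(2d+3\ell^2)\le4f^2$. Moreover, \eqref{eq:range} forces
$\ell>15$, that is, $\eta<4e^{-225}<10^{-97}$. For (b), the modified
$f^2$ equals $\sigma^2(d+8\ell\max\{d,\ell\})$, which is at least
$h^2$.
\end{proof}

\begin{proposition}\label{prop:false}
Let $m=2$ and $q=1$. For every $d\ge1$ and every $\delta$ with
$\ell\ge16d+1$, there is a model satisfying A1--A4 for which
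\eqref{eq:orig} is false for all sufficiently large $n$.
\end{proposition}

Proposition~\ref{prop:false} is proved in Appendix~\ref{app:false} and
plays no part in the proof of Theorem~\ref{thm:main}. It shows that an
exception such as \eqref{eq:range} is unavoidable, and that the lower
endpoint there cannot be raised to $16d+1$. We do not determine exactly
which parameters within \eqref{eq:range} satisfy \eqref{eq:orig}.
Theorem~\ref{thm:main} applies to all of them.

\begin{remark}
The discrepancy originates in \cite[Lemma 1]{EOA}. That lemma switches
from a Gaussian to an exponential tail at $\varepsilon=8\sigma^2d^2$,
whereas its two exponents agree at
$\varepsilon=8\sigma^2d^2/(n\lambda_0)$. The latter point corresponds
to $\ell=d$, where the two cases of \eqref{eq:f} meet. Thus
Corollary~\ref{cor:orig}(b) gives the theorem of \cite{EOA} with this
normalization repaired.
\end{remark}

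\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We first express \eqref{eq:gamma} through projections, and then bound a
single $\gamma_i$ deterministically. The third step estimates the two
random factors of this bound, and the last one passes from $\gamma_i$
to $r$. Let $k=(g/n^\rho)^{1/2}$. If $k=1$, then $T_n=\infty$ and there
is nothing to prove, so we assume $k<1$.

{\em Step i)} The matrix $U=\Phi R_n^{-1/2}$ satisfies $U\tr U=I$ and
$UU\tr=P$. With $e=y-\Phi\theta$, definition \eqref{eq:S} reads
$S_i(\theta)=n^{-1/2}U\tr D_ie$. Fix $i\in[m-1]$ and write $D=D_i$. As
$\theta$ ranges over $\BR^d$, the vector $e$ ranges over $w+V$, so
\begin{equation}\label{eq:proj}
n\gamma_i=\sup\bigl\{\|Pe\|^2: e\in w+V,\ \|Pe\|\le\|PDe\|\bigr\}.
\end{equation}
Let $K=U\tr DU$, and let $\Pi$ be the projection onto the subspace
$(I-P)DV$. This subspace has dimension at most $d$ and does not depend
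on the noise. It is orthogonal to $V$, so $\Pi e=\Pi w$ for every
$e\in w+V$.

{\em Step ii)} We claim that
\begin{equation}\label{eq:key}
\|K\|\le k\quad\Longrightarrow\quad
n\gamma_i\le\frac{1+k}{1-k}\,\|\Pi w\|^2 .
\end{equation}
Let $e$ be feasible in \eqref{eq:proj}, and choose a unit vector
$u\in V$ with $\|PDe\|=u\tr De$. The unit vector $Du$ is the sum of two
orthogonal parts. The part $PDu$ lies in $V$ and has length
$c=\|KU\tr u\|\le k$. The part $(I-P)Du$ lies in the range of $\Pi$ and
has length $\sqrt{1-c^2}$. Applying the Cauchy--Schwarz inequality to
each part gives
\begin{equation}\label{eq:cs}
\|Pe\|\le(Du)\tr e\le c\,\|Pe\|+\sqrt{1-c^2}\,\|\Pi w\|.
\end{equation}
Hence $\|Pe\|^2\le\frac{1+c}{1-c}\|\Pi w\|^2$, and \eqref{eq:key}
follows from $c\le k$.

{\em Step iii)} We use two tail bounds, whose short proofs are in
Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:K}
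Under A3 and A4, for every $s>0$,
\[
\BP\bigl(\|K\|^2>s^2\kappa d^2n^{-\rho}\bigr)\le2e^{-s^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:w}
Under A1, for every deterministic projection $\Pi$ of rank at most $d$
and every $\ell>0$,
\[
\BP\bigl(\|\Pi w\|^2>\sigma^2(d+2\ell\sqrt d+2\ell^2)\bigr)
\le e^{-\ell^2}.
\]
\end{lemma}

Lemma~\ref{lem:K} with $s^2=2\ln(4d/\eta)$ gives
$\BP(\|K\|>k)\le\eta/2$. Lemma~\ref{lem:w}, applied conditionally on
the signs, gives $\BP(\|\Pi w\|>h)\le\eta/4$. Since
$(1+k)/(1-k)=n\lambda_0T_n^2$, it follows from \eqref{eq:key} that
\begin{equation}\label{eq:one}
\BP\bigl(\gamma_i>\lambda_0h^2T_n^2\bigr)\le\eta .
\end{equation}

{\em Step iv)} The $q$th largest of $m-1$ numbers is their $(m-q)$th
smallest, so $r\le\max\{\gamma_1,\dots,\gamma_{m-q}\}$. By
\eqref{eq:one} and the union bound, $r\le\lambda_0h^2T_n^2$ with
probability at least $1-(m-q)\eta=1-\delta$. By A3 and \eqref{eq:O},
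every $\theta\in\mathcal O_{p,n}$ satisfies
$\lambda_0\|\theta-\hat\theta_n\|^2\le r$, and \eqref{eq:main} follows.
\end{proof}

\section{Discussion}

The outline of the proof is that of Szentp\'eteri and Cs\'aji
\cite{Indicator,EOA}. The matrix $K$, an inequality of the form
\eqref{eq:key}, the separate treatment of its two factors and the final
union bound all appear there. What is new is the derivation of
\eqref{eq:key} in Steps i) and ii), which replaces the first three
steps of the proof in \cite{EOA} together with its Lemmas 4--7.
Inequality \eqref{eq:cs} holds at every feasible point and for every
noise vector. Therefore boundedness, strict feasibility and attainment
of the optimum never have to be discussed, and this is why A2 and
nonatomicity are not needed.

The factor $\sqrt{1-c^2}$ in \eqref{eq:cs} is what preserves the full
strength of the bound. Replacing it by $1$ would give $(1-k)^{-2}$ in
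\eqref{eq:key}. This loses a factor $(1-k^2)^{-1}$, which is unbounded
as $n^\rho$ approaches $g$.

Lemma~\ref{lem:K} can be elementary because the Frobenius norm of $K$
already suffices for the value of $g$ in \cite{EOA}. Using matrix
concentration, \cite{Ridge} shows that
$\|K\|^2\le2\kappa d\,n^{-\rho}\ln(4d/\eta)$ with probability at least
$1-\eta/2$. If this estimate is used in Step iii), then
Theorem~\ref{thm:main} follows with $d$ in place of $d^2$ in $g$.

\section{Conclusion}

The size of the SPS outer ellipsoid can be bounded without studying the
semidefinite program that computes it. One orthogonal decomposition and
two elementary tail bounds give the sample complexity theorem of
\cite{EOA}, with a smaller constant and with a dependence on the
failure probability that is valid on all of $(0,1)$.

\appendices

\section{Proofs of Lemmas \ref{lem:K} and \ref{lem:w}}
\label{app:lemmas}

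Neither lemma is new. The first is an instance of the Hilbert space
Hoeffding inequality of Pinelis \cite{Pinelis}, from whom we borrow the
use of $\cosh$ of the norm. The second is a special case of the
inequality of Hsu, Kakade and Zhang \cite{HKZ}, which extends
\cite{LM}, and we follow their Gaussian averaging argument.

By independence, A1 gives
\begin{equation}\label{eq:mgf}
\BE\exp(x\tr w)\le\exp(\sigma^2\|x\|^2/2),\qquad x\in\BR^n.
\end{equation}
Since $\cosh\lambda\le e^{\lambda^2/2}$, the vector
$(\alpha_1,\dots,\alpha_n)$ of diagonal entries of $D$ satisfies the
same inequality with $\sigma=1$.

\begin{proof}[Proof of Lemma \ref{lem:K}]
The entry $K_{ij}=\sum_t\alpha_tU_{ti}U_{tj}$ has variance
$v_{ij}=\sum_tU_{ti}^2U_{tj}^2$. By A4 and $\sum_tP_{tt}=d$, the sum
$v=\sum_{i,j}v_{ij}$ satisfies
\[
0<v=\sum_tP_{tt}^2\le\kappa d^2n^{-\rho}.
\]
Entries with $v_{ij}=0$ vanish and are omitted below. The function
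$x\mapsto\cosh(s\sqrt x)$ is convex on $[0,\infty)$, because its power
series has nonnegative coefficients. Also, $\|K\|_F^2/v$ is the average
of the numbers $K_{ij}^2/v_{ij}$ with weights $v_{ij}/v$. Jensen's
inequality and \eqref{eq:mgf} for the signs give
\[
\BE\cosh\frac{s\|K\|_F}{\sqrt v}
\le\sum_{i,j}\frac{v_{ij}}{v}\,
\BE\cosh\frac{sK_{ij}}{\sqrt{v_{ij}}}\le e^{s^2/2}.
\]
As $\|K\|\le\|K\|_F$, Markov's inequality yields
\[
\BP\bigl(\|K\|>s\sqrt v\bigr)\le\frac{e^{s^2/2}}{\cosh(s^2)}
\le2e^{-s^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Let $X=\|\Pi w\|^2/\sigma^2$, and let $Z$ be a standard Gaussian vector
in $\BR^n$, independent of $w$. For $s\in(0,1)$,
\begin{align*}
\BE e^{sX/2}&=\BE\exp\bigl(\sqrt s\,Z\tr\Pi w/\sigma\bigr)\\
&\le\BE\exp\bigl(s\|\Pi Z\|^2/2\bigr)\le(1-s)^{-d/2}.
\end{align*}
Here the equality integrates over $Z$, the first inequality is
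\eqref{eq:mgf} for fixed $Z$, and the second holds because
$\|\Pi Z\|^2$ is chi-squared with at most $d$ degrees of freedom. Put
$a=\ell/\sqrt d$ and $b=1+2a+2a^2\le e^{2a}$, so that
$db=d+2\ell\sqrt d+2\ell^2$. Markov's inequality with $s=1-1/b$ gives
\[
\BP(X>db)\le b^{d/2}e^{-d(b-1)/2}\le e^{-da^2}=e^{-\ell^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

\begin{proof}
Let the $W_t$ be i.i.d.\ standard Gaussian, so that A1 holds with
$\sigma=1$. Here $\delta=4e^{-\ell^2}$. Put $x=(4d+32d\ell)^{1/2}$, and
let $Z$ be a standard Gaussian vector in $\BR^d$. From $\ell\ge16d+1$
we get
\[
\ell^2-x^2/2=\ell(\ell-16d)-2d\ge7\ell/8
\]
and $2\le x\le2\ell$. The Gaussian tail estimate
$\BP(|Z_1|>x)\ge\sqrt{2/\pi}\,\frac{x}{1+x^2}\,e^{-x^2/2}$ then gives
\[
\BP(\|Z\|>x)\ge\frac{e^{-x^2/2}}{2x}
\ge\frac{e^{7\ell/8}}{16\ell}\,\delta>\delta,
\]
because $\ell\ge17$. By continuity, we can fix $\lambda_0\in(0,1)$ with
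\begin{equation}\label{eq:tail}
\BP\bigl(\|Z\|>x/\sqrt{\lambda_0}\bigr)>\delta .
\end{equation}

Next we choose the regressors. Almost every realization of an i.i.d.\
sequence, uniform on the sphere of radius $\sqrt d$ in $\BR^d$,
satisfies A2 and $\bar R_n\to I$. Fix such a realization. The
inequality in A3 fails for at most finitely many $n$. Multiplying the
first $d$ regressors by a large constant makes it hold for all
$n\ge d$, and preserves both A2 and $\bar R_n\to I$. Since
$P_{tt}\le\|\varphi_t\|^2/(n\lambda_0)$ and the regressors are bounded,
A4 holds with $\rho=1$. (For $d=1$ one may simply take $\varphi_t=1$.)
For large $n$ we have $n\ge\lceil g\rceil$ and the first case of
\eqref{eq:f} applies, so
\begin{equation}\label{eq:limit}
\sqrt n\cdot2f\,T_n\to x/\sqrt{\lambda_0}.
\end{equation}

It remains to bound the ellipsoid from below. Let
$\beta=U\tr Dw-KU\tr w$, and take any $z\in\BR^d$ with
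$\|z\|=\|\beta\|/(1+\|K\|)$. The vector $e=(I-P)w+Uz$ is feasible in
\eqref{eq:proj}, because
\[
\|PDe\|=\|\beta+Kz\|\ge\|\beta\|-\|K\|\|z\|=\|z\|=\|Pe\|.
\]
Since $r=\gamma_1$, we obtain
\[
\sqrt n\sup_{\theta\in\mathcal O_{p,n}}\|\theta-\hat\theta_n\|
\ge\frac{\|\beta\|}{(1+\|K\|)\,\lambda_{\min}^{1/2}(\bar R_n)}.
\]
Each of $U\tr Dw$ and $U\tr w$ is standard Gaussian in $\BR^d$, and
$\|K\|\to0$ in probability by Lemma~\ref{lem:K}. Hence the right-hand
side converges in distribution to $\|Z\|$. By \eqref{eq:tail} and
\eqref{eq:limit}, the supremum exceeds $2f\,T_n$ with probability
greater than $\delta$ for all sufficiently large $n$.
\end{proof}

\end{document}
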